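# A Lower Bound on the Perturbation in the Yamashita–Fukushima Newton Method for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a constant factor, how small the diagonal perturbation in the modified Newton method of Yamashita and Fukushima can be. We consider strictly feasible monotone complementarity problems whose Jacobian is bounded and Lipschitz continuous with constant $L>0$. If the perturbation is smaller than $\sqrt{Lr/8}$ at even one value $r$ of the residual norm, we construct such a problem on which the iterates tend to infinity from an open set of starting points. The problem has three variables, is smooth and strictly monotone, and has a unique, regular solution. Next, we show that the iterates are bounded on the whole class if the perturbation exceeds $\sqrt{Lr}$ for all $r>0$. It follows that, among the perturbation functions that make the method convergent on the whole class, the best order of convergence that can be guaranteed at a regular solution is exactly $3/2$.

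## 1. Introduction

Given a continuously differentiable monotone mapping $F:R^n\to R^n$, we consider the problem

$$\text{NCP}(F):\qquad x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0 .$$

In terms of the Fischer–Burmeister function [6]

$$\phi(\xi,\eta)=\xi+\eta-\sqrt{\xi^2+\eta^2},$$

its solutions are the zeros of the mapping $\Phi$ with components $\Phi_i(x)=\phi(x_i,F_i(x))$, and hence of the merit function $\theta=\frac12\|\Phi\|^2$.

The Newton method of De Luca, Facchinei and Kanzow [3] for $\Phi(x)=0$ falls back on gradient steps when the Newton direction is unavailable or poor. Yamashita and Fukushima [16] removed this safeguard by a diagonal perturbation of size $\sigma(\theta(x))$, where the function $\sigma$ is chosen by the user. They proved that every accumulation point is a solution, whatever $\sigma$ is. They also proved quadratic convergence at a BD-regular solution when $F$ is smooth and $\sigma(s)=O(\sqrt s)$. However, these theorems do not say that an accumulation point exists. The level sets of $\theta$ can be unbounded even for $F\equiv1$.

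Later authors secured boundedness by changing the method. Chen, Chen and Kanzow [2] added a penalty term to $\phi$, Sun [14] regularized $F$, and Solodov and Svaiter [13] combined linear complementarity subproblems with projections. However, an unbounded level set does not mean that the iterates escape, so these results do not tell us whether the method of [16] needs such a change.

For convex minimization, Mishchenko [11] and Doikov and Nesterov [4] showed that a regularization proportional to the square root of the gradient norm suffices for global convergence, with local order $3/2$ under strong convexity. Lee and Wright [9] give a recent local analysis of other exponents. However, the global arguments in [4, 11] use an objective function, which NCP($F$) does not have.

In this paper, we show that a square-root rule is both necessary and sufficient for the method of [16]. For $L\ge0$, let $\mathcal F_L$ be the class of continuously differentiable monotone mappings $F:R^n\to R^n$, $n\geq 1$, such that

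$$\sup_x\|F'(x)\|<\infty,\qquad \|F'(x)-F'(x')\|\le L\|x-x'\|\quad\forall x,x',$$

and such that $z>0$, $F(z)>0$ for some $z$. For monotone $F$, the last condition is equivalent to the solution set being nonempty and bounded [5, Theorem 2.4.4]. We call $\sigma$ *$L$-safe* if the method generates only bounded sequences, for every $F\in\mathcal F_L$ and every starting point. We prove that, for $L>0$,

$$\sigma(s)^2>L\sqrt{2s}\ \ \forall s>0\quad\Longrightarrow\quad \sigma\text{ is $L$-safe}\quad\Longrightarrow\quad \sigma(s)^2\ge \tfrac18L\sqrt{2s}\ \ \forall s>0. \tag{1}$$

The second implication comes from the example in Section 3. It shows that no $\sigma$ covered by the quadratic convergence theorem of [16] is $L$-safe for any $L>0$. The first implication is proved in Section 4. There we also show that any divergent example in $\mathcal F_L$ must be nonlinear, have a nonsymmetric Jacobian, and have at least three variables. In Section 5, we deduce that $3/2$ is the best order that an $L$-safe function can guarantee.

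Zigzag trajectories have been used before to defeat line search methods in unconstrained minimization, notably by Mascarenhas [10] and by Jarre and Toint [8]. We borrow this idea, but the merit function and the directions must here come from a single monotone mapping. We are not aware of an earlier form of either implication in (1).

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $D_a$ is the diagonal matrix with diagonal $a$. Positive (semi)definite matrices need not be symmetric. The letter $C$ stands for positive constants that may change from line to line. Our $\phi$ is the negative of the function in [16], which does not affect the iterates.

## 2. Preliminaries

In this section, we describe the method and derive some estimates for its search direction.

The parameters are $\varepsilon\in(0,1-\frac{\sqrt2}{2})$, $\rho\in(0,\frac12)$, $\beta\in(0,1)$, and a continuous nondecreasing function $\sigma$ with $\sigma(0)=0$ and $\sigma(s)>0$ for $s>0$. At a point $x$, we write $y=F(x)$ and abbreviate $\sigma(\theta(x))$ to $\sigma$. Let

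$$(a_i,b_i)=(1,1)-\frac{(x_i,y_i)}{\|(x_i,y_i)\|}. \tag{2}$$

If $x_i=y_i=0$, the quotient is replaced by any unit vector. The numbers $a_i,b_i$ lie in $[0,2]$ and are not both less than $\varepsilon$. With any $\tau_i\in[0,1]$, put

$$(\bar a_i,\bar b_i)=\begin{cases}(\sigma/b_i,\ 0)&\text{if } a_i<\varepsilon,\\ (0,\ \sigma/a_i)&\text{if } b_i<\varepsilon,\\ (\tau_i\sigma/b_i,\ (1-\tau_i)\sigma/a_i)&\text{otherwise,}\end{cases}$$

and define $H=D_a+D_bF'(x)$ and $G=H+D_{\bar a}+D_{\bar b}F'(x)$. Then $\nabla\theta(x)=H^T\Phi(x)$.

**Algorithm 1** [16].

*Step 1:* Choose $x^0\in R^n$ and let $k:=0$.

*Step 2:* Terminate if $\Phi(x^k)=0$.

*Step 3:* Form $G_k$ at $x^k$ and solve $G_kd^k=-\Phi(x^k)$.

*Step 4:* Take the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ with $\theta(x^k+t_kd^k)\le\theta(x^k)+\rho t_k\nabla\theta(x^k)^Td^k$. Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and go to Step 2.

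**Algorithm 2** of [16] is a special case. At the indices with $x_i=y_i=0$, it uses the unit vectors in the directions $(\hat z_i,(F'(x)\hat z)_i)$, where $\hat z$ is a vector that is nonzero at those indices.

A solution $x^*$ is *BD-regular* if every limit of Jacobians $\Phi'(x)$, as $x\to x^*$ through points of differentiability, is nonsingular. Such a solution is isolated [12, Proposition 2.5]. We use the following known facts.

**Proposition 2.1** [16, Proposition 3.1, Lemma 3.2, Theorem 3.1, Lemmas 4.2 and 4.6]. *Let $F$ be monotone and continuously differentiable.*

**(a)** *Algorithm 1 is well defined, $\theta(x^k)$ decreases, and every accumulation point of $\{x^k\}$ solves NCP($F$).*

**(b)** *If an infinite sequence generated by Algorithm 2 converges to a BD-regular solution, then $\{\|G_k^{-1}\|\}$ is bounded and $t_k=1$ for all large $k$.*

Next, we collect some properties of $\phi$. Here $(a,b)$ is associated with $(\xi,\eta)$ as in (2).

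**Lemma 2.1**

**(a)** *The gradient $(a\phi,b\phi)$ of $\frac12\phi^2$ is Lipschitz continuous on $R^2$. If $\phi\ne0$, then $ab>0$.*

**(b)** $|\min\{\xi,\eta\}|\le2|\phi|$.

**(c)** *If $\eta$ is bounded and $\xi\to+\infty$, then*

$$\phi=\eta-\frac{\eta^2}{2\xi}+O(\xi^{-2}),\qquad a=O(\xi^{-2}),\qquad b=1-\frac\eta\xi+O(\xi^{-2}).$$

*The same holds with $(\xi,a)$ and $(\eta,b)$ interchanged.*

**(d)** $|(b\xi+a\eta)\phi-\xi\eta|\le2\phi^2$.

*Proof.* The function $\phi^2$ is positively homogeneous of degree two and smooth away from the origin, so its Hessian is bounded there. Also, $ab$ can vanish only on the nonnegative half-axes, where $\phi=0$. This gives (a). Part (b) follows from the inequality $(2-\sqrt2)|\min\{\xi,\eta\}|\le|\phi|$ of [15], and (c) is a Taylor expansion.

For (d), we may assume $R=\|(\xi,\eta)\|>0$. From $\xi+\eta=R+\phi$ we get $2\xi\eta=2R\phi+\phi^2$. Hence

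$$(b\xi+a\eta)\phi=(\xi+\eta-2\xi\eta/R)\phi=\xi\eta-(\tfrac32+\phi/R)\phi^2 .$$

Since $-\sqrt2-1\le\phi/R\le\sqrt2-1$, the claim follows. □

For a search direction $d$ at $x$, we put

$$e=F'(x)d,\qquad h=Hd,\qquad \Delta=-\nabla\theta(x)^Td=-\Phi^Th .$$

The Newton equation reads

$$(a_i+\bar a_i)d_i+(b_i+\bar b_i)e_i=-\Phi_i . \tag{3}$$

Multiplying by $h_i=a_id_i+b_ie_i$ and using $\bar a_ib_i+a_i\bar b_i=\sigma$, we obtain, as in [16],

$$\Delta=\|h\|^2+\sigma d^Te+\sum_i\left(a_i\bar a_id_i^2+b_i\bar b_ie_i^2\right). \tag{4}$$

For monotone $F$, all terms on the right are nonnegative.

The next lemma shows that, when $\Delta$ is small, $\sigma d$ is close to the derivative-free direction $-D_b\Phi$ of Geiger and Kanzow [7].

**Lemma 2.2** *Let $F$ be monotone and continuously differentiable, and let $0<s_1\le s_2$. There is a constant $C$ such that, whenever $s_1\le\theta(x)\le s_2$, we have $\|d\|+\|e\|\le C$ and*

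$$|\sigma d_i+b_i\Phi_i|+|\sigma e_i+a_i\Phi_i|+|a_ib_i\Phi_i|\le C\sqrt\Delta\qquad\forall i. \tag{5}$$

*Proof.* The numbers $p_i=a_i+\bar a_i$ and $q_i=b_i+\bar b_i$ lie between $\min\{\varepsilon,\sigma(s_1)/2\}$ and $2+\sigma(s_2)/\varepsilon$. By (3),

$$\sum_i\frac{\Phi_i^2}{p_iq_i}=\sum_i\left(\frac{p_i}{q_i}d_i^2+\frac{q_i}{p_i}e_i^2\right)+2d^Te .$$

Since $d^Te\ge0$, both $d$ and $e$ are bounded.

Next, write (3) as $\bar a_id_i+\bar b_ie_i=-\Phi_i-h_i$. Multiplying by $b_i$ and by $a_i$ gives, respectively,

$$\sigma d_i+b_i\Phi_i=(\bar b_i-b_i)h_i-2b_i\bar b_ie_i,\qquad \sigma e_i+a_i\Phi_i=(\bar a_i-a_i)h_i-2a_i\bar a_id_i .$$

By (4), both right-hand sides are $O(\sqrt\Delta)$. Finally,

$$2a_ib_i\Phi_i=a_i(\sigma d_i+b_i\Phi_i)+b_i(\sigma e_i+a_i\Phi_i)-\sigma h_i=O(\sqrt\Delta).\qquad\square$$

## 3. Divergence under small perturbations

In this section, we fix $L>0$ and $s_*>0$, put $r=\sqrt{2s_*}$ and $\sigma_*=\sigma(s_*)$, and assume

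$$8\sigma_*^2<Lr. \tag{6}$$

First, we choose some functions of one variable. By (6), there are numbers $\nu',\nu$ with

$$\sqrt{2r/L}<\nu'<\nu<\frac{r}{2\sigma_*}.$$

Put $L_0=2r/\nu'^2$, so that $L_0<L$. Convolve the function $2\max\{\nu'-|v|,0\}/\nu'^2$ with an even nonnegative mollifier of radius $\nu-\nu'$, and let $\gamma$ be the primitive that vanishes at $0$. Then $\gamma$ is smooth, odd and nondecreasing, $\gamma=1$ on $[\nu,\infty)$, and $r|\gamma''|\le L_0$. With $B=r/\sigma_*+\nu$, define

$$\Gamma_\pm(v)=\gamma(v)\pm\tfrac12\big(\gamma(v-B)+\gamma(v+B)\big),\qquad K(v)=\int_0^v\Gamma_-(t)\,dt .$$

The three translates of $\gamma'$ have disjoint supports, and we have

$$\Gamma_\pm=\gamma\ \text{ on }[-r/\sigma_*,r/\sigma_*],\qquad |\Gamma_-'|\le\Gamma_+',\qquad r|\Gamma_+''|\le L_0. \tag{7}$$

Moreover, $\Gamma_-$ has compact support, so $K$ is bounded.

Let $\zeta$ be a smooth function with compact support such that $\zeta(t)=t$ on $[-1,1]$. Let $\chi$ be a smooth nondecreasing function that is constant on $(-\infty,0]$, equals $-u^{-1/2}$ for large $u$, and satisfies $|\chi''|\le L_0$. The last property can be arranged by replacing $\chi(u)$ with $R^{-1/2}\chi(u/R)$ for a large $R$.

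Next, for a small $\delta>0$, put

$$p=\sqrt{r^2-5\delta^2},\qquad \kappa=3\delta/p,\qquad \lambda=2+\kappa^2,\qquad \ell_*=p/\sigma_* .$$

We take $\delta$ so small that $g:=\ell_*/2-\nu>0$. In $R^3$, we use the orthonormal coordinates

$$u=\frac{x_1+x_2}{\sqrt2},\qquad v=\frac{x_1-x_2}{\sqrt2},\qquad w=x_3 .$$

Let $F^0$ be the mapping whose components in these coordinates are

$$\begin{aligned}U&=\delta-w+\chi(u),\\ V&=p\,\Gamma_+(v)-\kappa\,\Gamma_-(v)\,\zeta(w-2\delta),\\ W&=u+w-c_*+\kappa\,K(v)\,\zeta'(w-2\delta),\end{aligned} \tag{8}$$

where $c_*$ is a constant. In the original coordinates, we define

$$F(x)=F^0(x)+\delta\,(\tanh x_1-1,\ \tanh x_2-1,\ 0)^T. \tag{9}$$

The last term serves only to make $F$ strictly monotone.

**Lemma 3.1** *For $\delta$ small enough and a suitable $c_*$, the mapping $F$ belongs to $\mathcal F_L$, its derivatives of every positive order are bounded, and $F'(x)$ is positive definite for all $x$. Moreover, NCP($F$) has a unique solution $x^*$, which is positive and BD-regular.*

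*Proof.* The boundedness of the derivatives is clear from (8) and (9). In the coordinates $(u,v,w)$, the Jacobian of $F^0$ is

$$\begin{pmatrix}\chi'&0&-1\\0&p\Gamma_+'-\kappa\Gamma_-'\zeta&-\kappa\Gamma_-\zeta'\\1&\kappa\Gamma_-\zeta'&1+\kappa K\zeta''\end{pmatrix}. \tag{10}$$

Its symmetric part is diagonal. The functions $\Gamma_\pm,K,\zeta,\chi$ do not depend on $\delta$, and $\kappa=O(\delta)$. So, by (7), the first two diagonal entries are nonnegative and the third is positive when $\delta$ is small. The last term of (9) contributes a positive semidefinite matrix that is positive definite on the $(u,v)$-plane. Hence $F'(x)$ is positive definite. Since $p\le r$, the Lipschitz constant of $F'$ is at most $L_0+O(\delta)$, which is less than $L$ for small $\delta$.

Choose $u^*>0$ so large that

$$w^*:=\delta+\chi(u^*)+\sqrt2\,\delta\big(\tanh(u^*/\sqrt2)-1\big)>0,$$

and let $c_*=u^*+w^*$. The point $x^*$ with coordinates $(u^*,0,w^*)$ satisfies $x^*>0$ and $F(x^*)=0$. It is the only solution by strict monotonicity. Near $x^*$, $\Phi$ is smooth, and $\Phi'(x^*)=F'(x^*)$ is nonsingular. Finally, the inverse function theorem gives a point $z>0$ near $x^*$ with $F(z)>0$. □

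We fix such a mapping $F$. The idea of the example is as follows. The method tries to decrease $W$, and its linear model predicts that moving $v$ toward zero will do so. The step, however, carries $v$ across zero to roughly $-v$, and the predicted decrease is lost. Meanwhile $u$ grows, and this lowers $\theta$ enough for the step to be accepted.

To make this precise, put

$$\omega=w-2\delta,\qquad c_0=15\delta^2-\tfrac32(\delta^2+p^2),\qquad m(x)=\lambda\omega+u^{-1/2}-c_0u^{-1},$$

and, for a large $\bar u$, consider the set

$$X=\left\{x\ \middle|\ u\ge\bar u,\ \ \big||v|-\ell_*/2\big|\le g,\ \ |m(x)|\le u^{-5/4}\right\}.$$

Below, $c_1,\dots,c_4$ depend only on $\delta$ and $p$. The constants in the $O$-terms do not depend on $x\in X$ or on $\bar u$, provided that $\bar u$ is large.

On $X$ we have $\nu\le|v|\le r/\sigma_*$ and

$$\omega=-\lambda^{-1}u^{-1/2}+O(u^{-1}). \tag{11}$$

Writing $\iota=\operatorname{sgn}v$ and $P=p-\kappa\omega$, we get from (7) and (8)

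$$U=-\delta-\omega-u^{-1/2},\qquad V=\iota P,\qquad W=u+O(1).$$

The last term of (9) and its Jacobian are $O(u^{-2})$ on $X$. Thus

$$x_{1,2}=\frac u{\sqrt2}+O(1),\qquad y_{1,2}=\frac{U\pm V}{\sqrt2}+O(u^{-2}),\qquad x_3=w,\qquad y_3=u+O(1). \tag{12}$$

**Lemma 3.2** *On $X$, we have*

$$\theta(x)=s_*+\delta u^{-1/2}+c_1u^{-1}+c_2u^{-3/2}+O(u^{-2}).$$

*Proof.* By (12) and Lemma 2.1 (c),

$$\theta(x)=\tfrac12(U^2+P^2+w^2)-\frac{U^3+3UP^2+w^3}{2u}+O(u^{-2}).$$

Since $\kappa p=3\delta$ and $p^2+5\delta^2=2s_*$, the first term equals

$$s_*+\delta u^{-1/2}+\frac{\lambda-1}{2\lambda}\,u^{-1}+\frac{(\lambda\omega+u^{-1/2})^2}{2\lambda},$$

and the last summand is $O(u^{-2})$ by (11). Again by (11), $U^3+3UP^2+w^3$ is an affine function of $u^{-1/2}$, up to an error $O(u^{-1})$. □

In particular, for large $\bar u$,

$$s_*<\theta(x)\le s_*+2\delta\bar u^{-1/2}\le s_*+1\qquad\forall x\in X. \tag{13}$$

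Hence $\sigma=\sigma(\theta(x))$ lies in $[\sigma_*,\sigma(s_*+1)]$, and $d$ and $e$ are bounded on $X$ by Lemma 2.2.

**Lemma 3.3** *For $x\in X$, write the search direction in the coordinates $(u,v,w)$ as $(d_u,-\iota\ell,d_w)$. Then*

$$d_u=\delta/\sigma+O(u^{-1/2}), \tag{14}$$

$$\sigma\ell=p+c_3u^{-1/2}+c_4u^{-1}+O(u^{-5/4}), \tag{15}$$

$$m(x+d)=\frac{\sigma}{\lambda+\sigma}\,m(x)+O(u^{-3/2}), \tag{16}$$

$$\Delta=\frac{\delta^2}{2\sigma}\,u^{-3/2}+O(u^{-2}). \tag{17}$$

*Proof.* By (10), the coordinates of $e$ are

$$\left(\tfrac12u^{-3/2}d_u-d_w,\ \ -\iota\kappa d_w,\ \ d_u-\kappa\ell+d_w\right)+O(u^{-2}). \tag{18}$$

By (12) and Lemma 2.1 (c), the numbers $a_1,a_2,b_3$ are $O(u^{-2})$ and hence less than $\varepsilon$, while $b_1,b_2,a_3$ are $1+O(u^{-1})$. Multiplying the three equations (3) by $b_1,b_2,a_3$, respectively, we obtain

$$\sigma d_i+b_i^2e_i=-y_i+\frac{3y_i^2}{2x_i}+O(u^{-2})\quad(i=1,2),\qquad a_3^2d_3+\sigma e_3=-w+\frac{3w^2}{2y_3}+O(u^{-2}).$$

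By (18), each of $e_1,e_2,d_3$ is $O(|d_w|+u^{-3/2})$. Also, $(U,P,w)=(-\delta,p,2\delta)+O(u^{-1/2})$. Passing to the coordinates $(u,v,w)$, we therefore get

$$\begin{aligned}\sigma d_u-d_w&=-U+\tfrac32(\delta^2+p^2)u^{-1}+\mathcal E_1,\\ \sigma\ell+\kappa d_w&=P+3\delta p\,u^{-1}+\mathcal E_2,\\ d_w+\sigma(d_u-\kappa\ell+d_w)&=-w+6\delta^2u^{-1}+\mathcal E_3,\end{aligned} \tag{19}$$

where $\mathcal E_j=O(|d_w|u^{-1}+u^{-3/2})$.

Subtract the first equation from the third and add $\kappa$ times the second. Since $w-U-\kappa P=\lambda\omega+u^{-1/2}$, the result is

$$(\lambda+\sigma)d_w=-m(x)+O(|d_w|u^{-1}+u^{-3/2}).$$

Hence $d_w=O(u^{-5/4})$, and all these error terms are $O(u^{-3/2})$. As $m(x+d)=m(x)+\lambda d_w+O(u^{-3/2})$, we obtain (16). The first equation of (19) gives (14). The second gives (15), because $\lambda\omega=-u^{-1/2}+c_0u^{-1}+O(u^{-5/4})$ on $X$.

Finally, we evaluate (4). Each $h_i$ is $O(u^{-5/4})$. The last sum in (4) is $O(u^{-2})$, since $\bar b_1=\bar b_2=\bar a_3=0$. By (18),

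$$d^Te=\tfrac12u^{-3/2}d_u^2+d_w^2+O(u^{-2}).$$

Together with (14), this proves (17). □

We now show that the iterates can remain in $X$ forever.

**Theorem 3.1** *Let $L>0$, and suppose that $\sigma(s_*)^2<\frac18L\sqrt{2s_*}$ for some $s_*>0$. Then there is a $C^\infty$ mapping $F:R^3\to R^3$ with all the properties in Lemma 3.1 for which the following holds. For any $\varepsilon,\rho,\beta$, there is a nonempty open set of starting points from which Algorithms 1 and 2 generate the same infinite sequence, with $t_k=1$ for all $k$ and*

$$\|x^k\|\to\infty,\qquad\theta(x^k)\to s_*,\qquad\frac{\theta(x^k)-\theta(x^{k+1})}{-\nabla\theta(x^k)^Td^k}\to1 .$$

*Proof.* Consider the nonempty open set of points $x^0$ with

$$u_0>\bar u,\qquad \big||v_0|-\ell_*/2\big|<g/2,\qquad |m(x^0)|<u_0^{-5/4}.$$

On $X$ the matrix $G$ involves no choices, so the two algorithms coincide there.

Suppose inductively that $x^0,\dots,x^k\in X$, that $t_j=1$ for $j<k$, and that $v_0,\dots,v_k$ alternate in sign. We show that $x^+=x^k+d^k$ lies in $X$, that its $v$-coordinate has the opposite sign to $v_k$, and that $t_k=1$. The required size of $\bar u$ will not depend on $k$ or $x^0$.

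By (14), the increments of $u$ lie between two positive constants. In particular, $u^+>\bar u$. The factor $\sigma/(\lambda+\sigma)$ in (16) is bounded above by a constant less than one. So $|m(x^+)|\le(u^+)^{-5/4}$ when $\bar u$ is large.

Next, we consider $v$. We have $|v_{j+1}|=\ell_j-|v_j|$ for $j<k$, and $-\iota_kv^+=\ell_k-|v_k|$. Therefore

$$-\iota_kv^+-\frac{\ell_*}2=\sum_{j=0}^k(-1)^{k-j}(\ell_j-\ell_*)+(-1)^{k+1}\left(|v_0|-\frac{\ell_*}2\right). \tag{20}$$

The numbers $\sigma_j=\sigma(\theta(x^j))$ are nonincreasing and at least $\sigma_*$. So (15) gives

$$|\ell_0-\ell_*|\le C(\sigma_0-\sigma_*+u_0^{-1/2}),\qquad |\ell_{j+1}-\ell_j|\le C(\sigma_j-\sigma_{j+1}+u_j^{-5/4}).$$

Pair consecutive terms of the sum in (20), starting from $j=k$. Since $u_j$ grows at least linearly, the sum is at most

$$|\ell_0-\ell_*|+\sum_{j<k}|\ell_{j+1}-\ell_j|\le C(\sigma_0-\sigma_*+\bar u^{-1/4})$$

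in absolute value. By (13) and the continuity of $\sigma$, this is less than $g/2$ for large $\bar u$. Hence $-\iota_kv^+$ is within $g$ of $\ell_*/2$. Thus $v$ changes sign and $x^+\in X$.

We may now apply Lemma 3.2 at both $x^k$ and $x^+$. With (14) and (17), it yields

$$\theta(x^k)-\theta(x^+)=\frac{\delta^2}{2\sigma_k}u_k^{-3/2}+O(u_k^{-2})=\left(1+O(u_k^{-1/2})\right)\Delta_k . \tag{21}$$

So $t_k=1$ for large $\bar u$, which completes the induction. Since $u_k\to\infty$, the remaining assertions follow from Lemma 3.2 and (21). □

**Corollary 3.1** *No function $\sigma$ is $L$-safe for all $L$. If $\sigma(s)=o(s^{1/4})$ as $s\downarrow0$, and in particular if $\sigma(s)=O(\sqrt s)$, then $\sigma$ is not $L$-safe for any $L>0$.* □

For the function $\sigma(s)=0.1\min\{1,s\}$ used in the experiments of [16], condition (6) holds for every $s_*>0$ as soon as $L\ge0.06$. The limiting value of $\theta$ can then be prescribed arbitrarily.

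## 4. Securing boundedness

In this section, we show that Theorem 3.1 is sharp up to the constant $\frac18$. Throughout, $F\in\mathcal F_L$ with $L\ge0$, and $\{x^k\}$ is an infinite sequence generated by Algorithm 1. We put

$$\theta_*=\lim_k\theta(x^k),\qquad y^k=F(x^k),\qquad N_k=\|(x^k,y^k)\|,\qquad E^k=y^{k+1}-y^k-t_ke^k,$$

and now write $\sigma_*=\sigma(\theta_*)$.

Let $z>0$ satisfy $F(z)>0$, and let $\mu$ be the smallest component of $(z,F(z))$. By monotonicity,

$$(x^k)^Ty^k\ge F(z)^Tx^k+z^Ty^k-z^TF(z).$$

By Lemma 2.1 (b), the components of $(x^k,y^k)$ are bounded below, and $|x_i^ky_i^k|\le2|\Phi_i(x^k)|\,\|(x_i^k,y_i^k)\|$. It follows that

$$\mu N_k-C\le(x^k)^Ty^k\le2\|\Phi(x^k)\|N_k . \tag{22}$$

The first lemma says that only the linearization error $E^k$ can cause a failure.

**Lemma 4.1** *If $\theta_*>0$, then $N_k\to\infty$, $\Delta_k\to0$, $\|E^k\|\le Ct_k^2$, and*

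$$\limsup_{k\to\infty}\frac{(y^k)^TE^k}{t_kN_k}>0. \tag{23}$$

*Proof.* By Proposition 2.1 (a), $\{x^k\}$ has no accumulation point, so $\|x^k\|\to\infty$. By Lemma 2.2, $d^k$ and $e^k$ are bounded. Hence $\sum t_k=\infty$ and $\|E^k\|\le\frac L2t_k^2\|d^k\|^2\le Ct_k^2$.

Lemma 2.1 (a) and the Lipschitz continuity of $F'$ give

$$\theta(x^k+td^k)\le\theta(x^k)-t\Delta_k+Ct^2\qquad\forall t\in[0,1].$$

So $t_k\ge\min\{1,\beta(1-\rho)\Delta_k/C\}$. As $\sum t_k\Delta_k<\infty$ by Step 4, we have $\Delta_k\to0$.

Using (5), Lemma 2.1 (d) and (22) in turn, we get

$$\begin{aligned}\sigma(\theta(x^k))\left((x^k)^Td^k+(y^k)^Te^k\right)&=-\sum_i(b_i^kx_i^k+a_i^ky_i^k)\Phi_i(x^k)+o(N_k)\\&=-(x^k)^Ty^k+o(N_k)\le-\mu N_k+o(N_k).\end{aligned}$$

The increment of $(x^k,y^k)$ is $t_k(d^k,e^k)+(0,E^k)$, which has norm $O(t_k)$. Therefore

$$N_{k+1}-N_k\le\frac{N_{k+1}^2-N_k^2}{2N_k}\le t_k\left(-\frac\mu{\sigma_*}+\frac{(y^k)^TE^k}{t_kN_k}+o(1)\right).$$

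If (23) were false, then $N_k$ would eventually decrease, contrary to $N_k\to\infty$. □

The second lemma shows that such an error requires a zigzag, and that a zigzag requires a small perturbation.

**Lemma 4.2** *If $\theta_*>0$, then $\sigma_*^2\le L\sqrt{2\theta_*}$ and $n\ge3$.*

*Proof.* Take a subsequence along which the quotient in (23) stays above a positive constant. All limits below are taken along it. After refining it, we may assume that

$$t_k\to t,\qquad (d^k,e^k)\to(d,e),\qquad (d^{k+1},e^{k+1})\to(d^+,e^+),$$

and that every component of $x^k,y^k,x^{k+1},y^{k+1}$ converges in $(-\infty,+\infty]$. By the Arzelà–Ascoli theorem, we may also assume that the mappings $F(x^k+\cdot)-F(x^k)$ and their Jacobians converge locally uniformly. The limit $\bar F$ is monotone, has an $L$-Lipschitz Jacobian, and satisfies

$$\bar F(0)=0,\qquad \bar F'(0)d=e,\qquad \bar F'(td)d^+=e^+,\qquad Y:=\bar F(td)=\lim(y^{k+1}-y^k).$$

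The quotient in (23) is at most $\|E^k\|/t_k\le Ct_k$. Hence

$$t>0,\qquad Y-te=\lim E^k\ne0. \tag{24}$$

First, we identify the limits. Let $I=\{i\mid x_i^k\to\infty\}$ and $J=\{i\mid y_i^k\to\infty\}$. These sets are disjoint by Lemma 2.1 (b). They are unchanged if $k$ is replaced by $k+1$, since the increments are bounded. We have $I\ne\emptyset$ because $\|x^k\|\to\infty$. We have $J\neq\emptyset$ because otherwise the quotient in (23) would tend to zero.

For $i\notin I\cup J$, the pair $(x_i^k,y_i^k)$ has a finite limit. Since $a_i^kb_i^k\Phi_i(x^k)\to0$ by (5), Lemma 2.1 (a) shows that $\Phi_i(x^k)\to0$. Then (5) gives $d_i=e_i=0$. For the other indices, (5) and Lemma 2.1 (c) give

$$\begin{aligned}\lim\Phi_i(x^k)&=\lim y_i^k=-\sigma_*d_i,& e_i&=0&&(i\in I),\\ \lim\Phi_i(x^k)&=\lim x_i^k=-\sigma_*e_i,& d_i&=0&&(i\in J).\end{aligned} \tag{25}$$

The same statements hold for $x^{k+1}$, with $d^+,e^+$ in place of $d,e$. Thus $d,d^+$ are supported on $I$, and $e,e^+$ are supported on $J$. Since $d_J=0$, the vectors $x_J^k$ and $x_J^{k+1}$ have the same limit, so $e^+=e$. Since $\theta(x^k)$ and $\theta(x^{k+1})$ both tend to $\theta_*$, we conclude that

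$$\|d^+\|=\|d\|\le\frac{\sqrt{2\theta_*}}{\sigma_*},\qquad Y_I=-\sigma_*(d^+-d)_I . \tag{26}$$

If $M$ is positive semidefinite and $q^TMq=0$, then $M^Tq=-Mq$. As $d^Te=(d^+)^Te=0$, this gives

$$\bar F'(0)^Td=-e,\qquad \bar F'(td)^Td^+=-e. \tag{27}$$

Next, we show that $d^+\ne d$. Otherwise $Y^Td=0$ by (26). The function $q\mapsto(\bar F(q)-Y)^T(q-td)$, which is nonnegative by monotonicity, then vanishes at $q=0$. So its gradient there is zero. By (27), this gradient is $te-Y$, contrary to (24).

Now we apply monotonicity to the points $0$ and $td^+$, and expand $\bar F$ about $td$:

$$0\le(d^+)^T\bar F(td^+)\le(d^+)^TY+t\,(d^+)^T\bar F'(td)(d^+-d)+\frac L2t^2\|d^+\|\,\|d^+-d\|^2 .$$

The middle term equals $-te^T(d^+-d)=0$ by (27). By (26), the first term equals

$$-\sigma_*(d^+)^T(d^+-d)=-\tfrac12\sigma_*\|d^+-d\|^2 .$$

Since $d^+\ne d$ and $t\le1$, we obtain $\sigma_*\le L\|d^+\|\le L\sqrt{2\theta_*}/\sigma_*$.

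Finally, suppose that $n\le2$. Then $n=2$, and we may take $I=\{1\}$ and $J=\{2\}$. Both $x_2^k$ and $x_2^{k+1}$ tend to the same finite number $\bar x_2$. The function $F_1(\cdot,\bar x_2)$ is nondecreasing, so it has a limit at $+\infty$. Since $F$ is Lipschitz continuous, both $y_1^k$ and $y_1^{k+1}$ tend to that limit. Thus $Y_1=0$, and (26) gives $d^+=d$, a contradiction. □

These lemmas yield the following boundedness theorem.

**Theorem 4.1** *Let $F\in\mathcal F_L$, and suppose that one of the following conditions holds.*

**(a)** *$\sigma(s)^2>L\sqrt{2s}$ for all $s\in(0,\theta(x^0)]$.*

**(b)** *$n\le2$.*

**(c)** *$F'(x)$ is symmetric for all $x$.*

*Then Algorithm 1, and hence Algorithm 2, either stops at a solution or generates a bounded sequence with $\theta(x^k)\to0$.*

*Proof.* If $\theta_*=0$, then $\{N_k\}$ is bounded by (22). So it suffices to exclude $\theta_*>0$. Under (a) or (b), this is done by Lemma 4.2.

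Under (c), $F$ is the Lipschitz continuous gradient of a convex function. The Baillon–Haddad inequality [1] and (22) give

$$\|y^k-F(z)\|^2\le\Big(\sup_x\|F'(x)\|\Big)(x^k-z)^T(y^k-F(z))\le C(1+N_k).$$

If $\theta_*>0$, then $N_k\to\infty$ and hence $\|y^k\|/N_k\to0$. Since $\|E^k\|\le Ct_k^2$, this contradicts (23). □

For affine $F$ we may take $L=0$, and then (a) holds for every $\sigma$. Theorems 3.1 and 4.1 together prove (1).

## 5. Best possible rate of convergence

In this section, we translate (1) into a statement about the order of convergence.

**Theorem 5.1** *Let $L>0$.*

**(a)** *Suppose that Algorithm 2 generates only bounded sequences on $\mathcal F_L$, as is the case if $\sigma$ is $L$-safe. Then there is a constant $c>0$ such that, for $F(x)=x-1$ on $R$ and every $x^0\ne1$ close to the solution $1$, the sequence is infinite and*

$$|x^{k+1}-1|\ge c\,|x^k-1|^{3/2}\qquad\forall k .$$

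*In particular, its Q-order and R-order are at most $3/2$.*

**(b)** *The function $\sigma(s)=\sqrt{2L}\,s^{1/4}$ is $L$-safe. With this function, if $F\in\mathcal F_L$ has a BD-regular solution $x^*$, then from every starting point Algorithm 2 either stops at $x^*$ or converges to $x^*$ with*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{3/2}).$$

*Proof.* First, we prove (a). For small $y=x-1\ne0$, we have $a=O(y^2)$, $b=1+O(|y|)$ and $\Phi=y+O(y^2)$. Hence

$$\frac dy=-\frac{\Phi/y}{a+\sigma/b+b}=-\frac1{1+\sigma}+O(|y|)<0 .$$

By Theorem 3.1, $\sigma\ge\sqrt{L|\Phi|/8}$. So, for every $t\in(0,1]$ and all small $y\ne0$,

$$1>\frac{y+td}{y}\ge\frac{\sigma}{1+\sigma}+O(|y|)\ge c\,|y|^{1/2}.$$

Thus the iterates stay near $1$, never equal it, and satisfy the stated inequality. Iterating it gives $c^2|x^k-1|\ge(c^2|x^0-1|)^{(3/2)^k}$, which bounds the R-order.

Next, we prove (b). The function $\sigma$ is $L$-safe by Theorem 4.1 (a). The solution set of a monotone problem is convex and $x^*$ is isolated, so $x^*$ is the only solution. Hence an infinite sequence converges to $x^*$. By Proposition 2.1 (b), for large $k$,

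$$\|x^{k+1}-x^*\|\le C\left(\|G_k-H_k\|\,\|x^k-x^*\|+\|\Phi(x^k)-H_k(x^k-x^*)\|\right).$$

Here $\|G_k-H_k\|=O(\sigma(\theta(x^k)))=O(\|x^k-x^*\|^{1/2})$. Since $\Phi_i=a_ix_i+b_iy_i$, the $i$th component of $\Phi(x^k)-H_k(x^k-x^*)$ is

$$a_i^kx_i^*+b_i^kF_i(x^*)+O(\|x^k-x^*\|^2).$$

If $x_i^*>0$, then $F_i(x^*)=0$ and $a_i^k=O((y_i^k)^2)$. If $F_i(x^*)>0$, then $x_i^*=0$ and $b_i^k=O((x_i^k)^2)$. So the component is $O(\|x^k-x^*\|^2)$ in every case, and the estimate follows. □

## 6. Concluding remark

We have shown that the global convergence theorem of [16] cannot be strengthened to boundedness on $\mathcal F_L$, for any $L>0$, while keeping its quadratic rate. The critical size of the perturbation lies between $\sqrt{L\|\Phi\|/8}$ and $\sqrt{L\|\Phi\|}$. We have not determined the exact constant.

The limit $3/2$ concerns the method as formulated in [16], with one function of $\theta$ serving the whole class. It does not apply to the methods of [2, 13, 14], nor to a function $\sigma$ tailored to a known strictly feasible point. Indeed, (22) and Proposition 2.1 (a) exclude $0<\theta_*<\mu^2/8$. A user who knows both $L$ and $\mu$ therefore needs condition (a) of Theorem 4.1 only for $s\ge\mu^2/8$, and may take $\sigma(s)=O(\sqrt s)$ near zero.
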